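# Exponentially Fast-Forwarding Gradient Flow for Parameter Estimation in Analytic Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singular statistical models, gradient flow needs a time polynomial in the sample size to reach statistical accuracy. Ho, Ren, Sanghavi, Sarkar and Ward showed that exponentially increasing step sizes cover this time in logarithmically many iterations, provided the loss is locally convex and homogeneous. We prove that in fixed dimension an exponential speed-up exists for *every* real-analytic loss. An explicit algorithm computes the whole gradient flow path up to time $T$, with gradient error $\xi$, using $\operatorname{polylog}(T/\xi)$ gradient evaluations and arithmetic operations. It assumes no convexity, growth condition or identifiability, and the degree of the polylogarithm depends only on the dimension. The reason is structural: away from polylogarithmically many times, an approximate gradient trajectory is close to an exact one that is holomorphic on a correspondingly large region. As an application, the gradient flow estimator is computed in polylogarithmically many passes over the data. For a broad class of nonconvex, non-identifiable models, it has excess risk $O(1/n)$ under local initialization.

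## 1 Introduction

Gradient descent (GD) on a loss $f:\mathbb R^d\to\mathbb R$ discretizes the gradient flow
$$\dot\theta(t)=-\nabla f(\theta(t)).\tag{1}$$
With a fixed step size, following (1) up to time $T$ costs order $T$ gradient evaluations. In regular statistical models $T\asymp\log n$ suffices. In singular models, such as over-specified mixtures and over-parameterized factorizations, $T$ must be a power of the sample size $n$.

Ho et al. [1] showed that this cost can be avoided. Suppose that $f$ is convex near its minimizer $\theta^*$ and that, for one exponent $\alpha>0$,
$$\lambda_{\max}(\nabla^2f(\theta))\le c_1\|\theta-\theta^*\|^\alpha,\qquad \|\nabla f(\theta)\|\ge c_2(f(\theta)-f(\theta^*))^{1-\frac1{\alpha+2}}.\tag{2}$$
Then GD with exponentially increasing step sizes converges linearly. They left inhomogeneous losses open, singling out $f(\theta)=(\theta_1^2+\theta_2^4)^2$.

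**The obstacle.** On the axis $\theta_1=0$ this loss has Hessian eigenvalues $4\theta_2^4$ and $56\theta_2^6$. A step long enough to halve $\theta_2$ is therefore unstable for $\theta_1$. A general loss can also have nested curved valleys, plateaus and degenerate saddles, and in a sample loss these features move with the data. We ask whether any such landscape forces a cost polynomial in $T$. For analytic losses in fixed dimension, none does.

**Earlier work.** Polyak step sizes are also fast under (2) [2]. Davis, Drusvyatskiy and Jiang [3] obtain local complexity $O(\log^2(1/\epsilon))$ under fourth-order growth; see also [4], and [5] for Gaussian mixtures. Exponential steps with restarts are analyzed at nondegenerate minima in [6]. These results prescribe the type of the minimum. General complexity bounds for polynomial differential equations are polynomial in the time horizon [7]. We know of no published polylogarithmic bound for nonconvex gradient flows.

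On the geometric side, Kurdyka, Mostowski and Parusiński [8] proved Thom's gradient conjecture, and recent preprints [9, 10] treat the stronger non-oscillation conjecture. Non-oscillation is a qualitative property of an exact trajectory. An algorithm needs a count that is uniform in the loss, polynomial in its degree, and stable under numerical error.

**Contribution.**

1. **Fast-forwarding.** The flow of any analytic loss can be computed up to time $T$ at cost $\operatorname{polylog}(T/\xi)$ (Theorem 1).
2. **Structure of trajectories.** Approximate gradient trajectories have only polylogarithmically many singular times (Theorem 2). This rests on a quantitative bound for their oscillation (Theorem 3).
3. **Estimation.** The statistical radius of [1] is reached in polylogarithmically many passes without convexity or the Hessian bound in (2). Non-identifiable models are covered as well (Theorem 4).

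**Organization.** Section 2 gives the algorithm and its complexity, Section 3 the statistical consequences, and Section 4 concludes. The proofs are in the supplement.

**Notation.** Let $\mathcal Q_R=[-R,R]^d$, and let $|J|$ be the length of an interval $J$. The *defect* of a Lipschitz curve $\theta$ is $\Delta=\dot\theta+\nabla f(\theta)$. The curve is a *$\xi$-trajectory* if $\|\Delta\|\le\xi$ almost everywhere. Outside the statistical results, $C$, $c$ and $L_0$ are positive constants depending only on $d$.

## 2 Computational Complexity of Gradient Flow

Our only assumption is analyticity.

**(A.1)** For some $R\ge1$, the real function $f$ extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Re}z_i|\le R+4,\ |\operatorname{Im}z_i|\le4\}$, where $|f|\le1$.

Every function analytic near a compact cube satisfies (A.1) after rescaling.

### 2.1 The algorithm

Given $T\ge2$, $\xi\in(0,1/2]$ and $\theta(0)\in\mathcal Q_R$, put
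$$L=\lceil L_0+R+\log_2^3(T/\xi)\rceil,\qquad k=L^2,\qquad\rho=2^{-L}.$$
Let $\mathcal I_J$ denote polynomial interpolation of degree $k$ at the Chebyshev points of $J$, endpoints included. We build $\theta$ from left to right by calling Advance$([0,T])$. We halt early if a step ends outside $\mathcal Q_R$.

**Advance$(J)$**, where $J=[t_0,t_0+\tau]$:

1. *Short step.* If $\tau<1/L$, start from $y\equiv\theta(t_0)$ and apply $k$ times the update $y(t)\leftarrow\theta(t_0)-\int_{t_0}^t\mathcal I_J[\nabla f(y)]$. Set $\theta=y$ on $J$ and return.
2. *Predict.* Let $J^-=[t_0-k^2\tau,t_0]$. Reject $J$ if $t_0<k^2\tau$, or if $\|\theta-\theta(t_0)\|>1/L$ at a Chebyshev point of $J^-$. Otherwise let $\gamma=\mathcal I_{J^-}\theta$ and $g=\mathcal I_J[\nabla f(\gamma)]$. Let $A$ be the matrix with columns $\mathcal I_J[\nabla f(\gamma+\rho e_i)-\nabla f(\gamma)]/\rho$.
3. *Correct.* Cut $J$ into cells at distances $\tau/2,\tau/4,\dots$ from both endpoints, stopping at the first distance below $1/L$. Consider continuous $y$ with $y(t_0)=\theta(t_0)$ that are polynomials of degree at most $k$ on each cell. With $\mathcal R_y=\dot y+g+A(y-\gamma)$, minimize the convex quadratic
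$$\mathcal E(y)=\frac1{\rho^2}\int_J\|y-\gamma\|^2+\frac1{\rho^3\tau^4}\sum_{\text{cells }I}|I|\int_I\|\mathcal R_y\|^2 .$$
If the minimum is at most $1$, set $\theta=y$ on $J$ and return. Otherwise reject $J$.
4. *On rejection,* split $J$ into $k$ equal parts and call Advance on each in order.

Within each long step the cells first double in length, like the step sizes of [1], and then halve. Geometric meshes with high-degree polynomials are a standard device for parabolic equations [11].

**Theorem 1.** *Under (A.1), the algorithm outputs a piecewise polynomial $\xi$-trajectory on an interval $[0,T']$, where either $T'=T$ or $\theta(T')\notin\mathcal Q_R$. It uses at most*
$$\big(R+\log_2(T/\xi)\big)^{C}$$
*evaluations of $\nabla f$ and exact arithmetic operations.*

The proof is in Appendix A.1.

**On the error criterion.** The output is the exact flow under a gradient perturbation of size at most $\xi$. Any guarantee for (1) that tolerates polynomially small gradient errors therefore applies to it. If $f$ is convex, the output is also within $\xi t$ of the exact trajectory. For nonconvex $f$ no such forward bound follows, because a saddle can amplify perturbations exponentially in $t$.

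**On the scope.** The exponent $C$ comes from repeated quantifier elimination in the analysis, and it grows rapidly with $d$. The algorithm itself only interpolates and solves linear least-squares problems. Theorem 1 is a complexity result for this algorithm and makes no claim about plain GD.

### 2.2 Why few steps suffice

For an interval $J$, let $\Diamond_J\subset\mathbb C$ be the closed square with diagonal $J$.

**Theorem 2.** *Assume (A.1) and $L\ge\max(L_0,R)$. Let $\theta:[0,T']\to\mathcal Q_{R+1}$ be a $2^{-L}$-trajectory with $T'\le2^{L^{1/3}}$. There is a set $\Sigma\supset\{0,T'\}$ of at most $L^C$ times with the following property. On every interval $J\subset[0,T']$ with $\operatorname{dist}(J,\Sigma)\ge L^C|J|$, equation (1) has an exact solution $\vartheta$ such that*
$$\sup_J\|\theta-\vartheta\|\le C\int_J\|\Delta\| .\tag{3}$$
*Moreover, $\vartheta$ extends continuously to $\Diamond_J$ and holomorphically to its interior, and $\vartheta(\Diamond_J)$ has diameter at most $L^{-2}$.*

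Thus admissible steps grow geometrically with the distance from $\Sigma$. The schedule of [1] corresponds to a single singular time, at the start. The proof, in Appendix A.2, uses the following bound.

**Theorem 3.** *Let $L\ge2$, let $f$ and $\psi$ be real polynomials of degree at most $L$, and let $T,1/\delta\in[1,2^L]$. Let $\theta$ be a $(\delta/T)$-trajectory of $f$ on an interval of length at most $T$, with $\|\theta\|\le L$ and $\|\nabla f(\theta)\|\le L$. Then the interval splits into at most $L^C$ subintervals, each carrying a continuous curve $\tilde\theta$ with*
$$\|\theta-\tilde\theta\|\le L^C\delta,\qquad\max|\psi(\tilde\theta)|\le2\min|\psi(\tilde\theta)| .$$

The gradient structure is essential: under a planar rotation, a coordinate changes sign order $T$ times.

The proof, in Appendix A.3, projects the trajectory onto moving manifolds of increasing dimension. At each stage the motion normal to the manifold is almost a gradient flow, with an error controlled by the previous stage. The chain of projections is modeled on Mostowski's Lipschitz stratifications [12]. Projections onto strata have also been used to study subgradient sequences [13, 14].

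## 3 Statistical Rate of the Fast-Forwarded Flow

Let the population loss $f$ be analytic near a local minimizer $\theta^*$, and put $K=f-f(\theta^*)$. Let $f_n$ be the sample loss and $\varepsilon$ the noise level, typically of order $n^{-1/2}$. Fix an initial point $\theta^0$ and a radius $r_0\le1$.

**(A.2)** For some $B\ge1/r_0$, the function $x\mapsto f_n(\theta^0+x/(4B))/B$ satisfies (A.1) with $R=4Br_0$.

Apply Theorem 1 to this rescaled function, choosing the parameters so that in the original units $T=\varepsilon^{-s}$ and $\xi=\varepsilon^s$, for a constant $s$. Rescaling changes $T$ and $\xi$ by factors polynomial in $B$. Let $\hat\theta$ be the endpoint of the computed curve. In this section, constants may depend on the model.

**Theorem 4.** *Assume (A.2). Computing $\hat\theta$ takes $O((B+\log(1/\varepsilon))^{C(d)})$ evaluations of $\nabla f_n$ and further arithmetic operations. The following hold for sufficiently small $r_0$, for $\theta^0$ in a fixed neighborhood of $\theta^*$, and for small $\varepsilon$.*

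*(a) Suppose that $\theta^*$ is a strict local minimizer and the second inequality in (2) holds near it. Suppose also that $\|\nabla f_n-\nabla f\|\le c_3\|\theta-\theta^*\|^{\gamma}\varepsilon$ there, with $0\le\gamma\le\alpha$. If $s\ge\alpha+3$, then*
$$\|\hat\theta-\theta^*\|\le C\varepsilon^{1/(\alpha+1-\gamma)}.$$

*(b) Suppose that near $\theta^*$*
$$f_n(\theta)-f_n(\theta^*)=K(\theta)+\langle\mu(\theta),Z_n(\theta)\rangle,$$
*where $\mu$ is a fixed analytic map with $\|\mu\|^2\le c_4K$, and $\|Z_n\|+\|DZ_n\|\le\varepsilon$. If $s\ge3$, then $K(\hat\theta)\le C\varepsilon^2$.*

The proof is in Appendix A.4.

**Comparison with the exponential schedule.** Part (a) gives the radius of [1, Theorem 3]. The condition it retains from (2) is the Łojasiewicz inequality, which every analytic loss satisfies for some $\alpha$. The example $(\theta_1^2+\theta_2^4)^2$ is covered with $\alpha=6$. The guarantee concerns the endpoint, so no validation set is needed.

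**Examples.** Part (b) allows a singular continuum of minimizers. Its hypothesis and proof follow Watanabe's standard form for singular models [15]. Consider least squares with
$$Y=\langle\phi(X),\Gamma(\theta^*)\rangle+\zeta,$$
where $\Gamma$ is polynomial and $\zeta$ is independent centered noise of finite variance. Assume that $\phi(X)$ has finite fourth moments and $S=\mathbb E\,\phi\phi^\top\succ0$, and let $S_n$ be the empirical version of $S$. Take
$$\mu=\Gamma(\theta)-\Gamma(\theta^*),\qquad Z_n=(S_n-S)\mu-\frac2n\sum_i\zeta_i\phi(X_i).$$
With any fixed confidence, the hypotheses hold with $B=O(1)$ and $\varepsilon=O(n^{-1/2})$. Excess risk $O(1/n)$ therefore costs $n\operatorname{polylog}n$ operations. This covers polynomial link functions, over-parameterized matrix and tensor regression, and deep linear and polynomial networks.

**On global optimization.** In fixed dimension, a near-minimizer can already be found by polynomial approximation followed by real algebraic optimization [16]. That approach gives neither the gradient path nor the point that the path selects. Theorem 1 produces the whole path, and hence every early-stopped estimator along it.

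## 4 Conclusion

In fixed dimension, the exponential speed-up found in [1] for homogeneous convex losses extends to all analytic gradient flows. Two questions remain: the true dependence of the exponent on $d$, and whether scalar step sizes alone can achieve the same speed-up.

---

# Supplement

Appendix A proves the theorems, using four lemmas from Appendix B. The symbol $\mathsf P$ stands for $L^C$, where $C$ may change from line to line.

A semialgebraic set in at most $C$ variables is *simple* if it is described by at most $\mathsf P$ polynomials of degree at most $\mathsf P$, with arbitrary coefficients. A map is simple if its graph is. We use three standard consequences of cylindrical decomposition in a bounded number of variables [16, Chapters 5 and 11].

- A first-order formula with at most $C$ variables and $\mathsf P$ simple predicates defines a simple set.
- Any $\mathsf P$ simple sets and functions admit a compatible cylindrical decomposition into $\mathsf P$ simple analytic cells, on which the functions are analytic.
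- A simple family of nonempty sets has a simple selection.

These operations will be nested at most $C$ times. A property holds *generically* on a manifold if it holds outside a closed simple subset of smaller dimension.

## A Proofs of Key Results

We use the following classical facts. The operator $\mathcal I_J$ has norm $O(\log k)$. If a function is holomorphic and bounded by $1$ within distance $|J|/2$ of $J$, its interpolation error is $O(e^{-ck})$, and the error in the derivative is $O(e^{-ck}/|J|)$. A polynomial $u$ of degree $m$ satisfies
$$\sup_I|u'|\le\frac{2m^2}{|I|}\sup_I|u|,\qquad\sup_I|u|^2\le\frac{(m+1)^2}{|I|}\int_I|u|^2.\tag{4}$$
Iterating the first inequality gives, for $t_0\in I$ and $t\in\mathbb C$,
$$|u(t)-u(t_0)|\le\big(e^{2m^2|t-t_0|/|I|}-1\big)\sup_I|u|.\tag{5}$$

### A.1 Proof of Theorem 1

Since $T\le2^{L^{1/3}}$ and $L_0$ is large, fixed powers of $LT$ are negligible against fixed powers of $1/\rho$.

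**Accuracy.** We claim that every completed step satisfies
$$\sup_J\|\Delta\|\le\rho^{5/4},\qquad\int_J\|\Delta\|\le L\rho^{3/2}\tau^2.\tag{6}$$

In a short step, the exact solution from $\theta(t_0)$ is holomorphic on a disc of radius $c$. Each update multiplies the distance to it by at most $C\tau\log k\le1/2$ and adds $O(e^{-ck})$. The final defect is at most $\rho^2$. This gives (6), because $\tau\ge1/(kL)$.

Suppose now that the test in step 2 is passed. By (5), $\|\gamma-\theta(t_0)\|\le C\log k/L$ on the disc $|t-t_0|\le3\tau$. Hence, on $J$, we have $\|g-\nabla f(\gamma)\|\le\rho^2$ and $\|A-\nabla^2f(\gamma)\|\le C\rho$. For $\|y-\gamma\|\le1$ it follows that
$$\|\mathcal R_y-\dot y-\nabla f(y)\|\le C(\rho^2+\|y-\gamma\|^2).\tag{7}$$
There are at most $L$ cells, each of length at least $1/(2L)$. If $\mathcal E(y)\le1$, then (4) and Cauchy–Schwarz give
$$\|y-\gamma\|\le L^3\rho,\qquad\|\mathcal R_y\|\le L^4T^2\rho^{3/2},\qquad\int_J\|\mathcal R_y\|\le\sqrt L\,\rho^{3/2}\tau^2.$$
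Together with (7), this proves (6). Each step moves less than $1$, so the output is a $\rho^{5/4}$-trajectory in $\mathcal Q_{R+1}$. Finally, $\rho^{5/4}\le\xi$.

**Number of steps.** Apply Theorem 2 to the output curve, obtaining $\Sigma$ and $C$. Suppose that a rejected interval $J$ has $\operatorname{dist}(J,\Sigma)\ge7k^2L^C\tau$. We derive a contradiction.

Theorem 2 applies on $[t_0-3k^2\tau,t_0+3k^2\tau]$, whose square contains the disc $|t-t_0|\le2k^2\tau$. The diameter bound shows that the test in step 2 is passed. By Taylor expansion, $\theta$ is within $CT\rho^{5/4}$ of a polynomial of degree $k$ on $J^-\cup J$. By (5), $\|\gamma-\theta\|\le\rho^{9/8}$ on $J$.

Next apply Theorem 2 on $J$ itself, obtaining $\vartheta$. Because $J$ was rejected, all steps inside it have length at most $\tau/k$. So (3) and (6) give
$$\sup_J\|\theta-\vartheta\|\le CL\rho^{3/2}\tau^2/k.$$
The function $\vartheta$ is holomorphic within distance $|I|/2$ of each cell $I$, and it varies by at most $1$ there. For the inner cells this neighborhood lies in $\Diamond_J$. For the two end cells the claim follows from local existence for (1).

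Interpolate $\vartheta$ on each cell. On the first cell, add the linear function that equals $\theta(t_0)-\vartheta(t_0)$ at $t_0$ and vanishes at the other end. The resulting $y$ is admissible and has $\|y-\gamma\|\le2\rho^{9/8}$. By (7),
$$\sum_I|I|\int_I\|\mathcal R_y\|^2\le C\tau^2\rho^4+C\|\theta(t_0)-\vartheta(t_0)\|^2.$$
Thus $\mathcal E(y)\le4T\rho^{1/4}+CL^2\rho+CL^2/k^2<1$, and $J$ would have been accepted.

Consequently, at most $\mathsf P$ intervals are rejected at each of the at most $L$ depths of the recursion. Each has $k$ children, and each call costs $\mathsf P$ operations. ∎

### A.2 Proof of Theorem 2

Put $T=2^{L^{1/3}}$, $\rho=2^{-L}$, $m=\lceil\sqrt L\rceil$ and $\rho_0=2^{1-m}$.

**Step 1: coarse polynomial pieces.** Truncating the Chebyshev series of $f$ on $\mathcal Q_{R+2}$ gives a real polynomial $p$ of degree at most $L^3$, with $|p-f|\le\rho^2$ on the complex $1/L$-neighborhood of $\mathcal Q_{R+1}$. So $\theta$ is a $2\rho$-trajectory of $p$.

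Define $\psi_0(x)=x$ and $\psi_{j+1}=-D\psi_j\,\nabla p$. For $j\le m$ these are polynomial maps of degree at most $\mathsf P$. Cauchy's estimates give $\|D\psi_j\|\le L^{Cm}$ within distance $1/(2L)$ of $\mathcal Q_{R+1}$. Therefore
$$\tfrac{d}{dt}\psi_j(\theta)=\psi_{j+1}(\theta)+O(L^{Cm}\rho).\tag{8}$$

Apply Theorem 3 to $p$ and each coordinate of $\psi_m$, with $\delta=2\rho T$ and a power of $L$ in place of $L$. Take the common refinement, and consider one of its intervals, of length $\ell$. Integrate (8) $m$ times, and then replace the $i$-th coordinate of $\psi_m(\theta)$ by its value along the corresponding curve $\tilde\theta$. This yields a function $\Theta_i$ with
$$|\theta_i-\Theta_i|\le\rho(LT)^{Cm}\le2^{-m}/d,\qquad\max|\Theta_i^{(m)}|\le2\min|\Theta_i^{(m)}|.$$
Here we used $m\log(LT)=O(L^{5/6})$.

Since $|\Theta_i|\le R+2$, the $m$-th finite difference with spacing $\ell/m$ shows that $\min|\Theta_i^{(m)}|\le(R+2)(2m/\ell)^m$. On a subinterval of length $\ell/12$, the Taylor remainder of $\Theta_i$ is then at most $2(R+2)(e/6)^m\le2^{-m}/d$.

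We obtain $\mathsf P$ intervals $I$, on each of which $\|\theta-\gamma\|\le\rho_0$ for a polynomial $\gamma$ of degree less than $m$.

**Step 2: diagonalization.** Fix $I$ and put $A(t)=\nabla^2p(\gamma(t))$. Select a simple orthogonal diagonalization $A=O\Lambda O^\top$, with eigenvalues $\lambda_i$. Let $\Sigma$ consist of the endpoints of all the intervals $I$, together with the points that Lemma 1 gives for the entries of $O$ and $\Lambda$.

Let $J=[t_0,t_0+\tau]\subset I$ satisfy $\operatorname{dist}(J,\Sigma)\ge L^C\tau$, with $C$ large. On the disc $\mathbb D=\{|t-t_0|\le\tau\}\supset\Diamond_J$, Lemma 1 extends $O$ and $\Lambda$ holomorphically, with
$$\|O\|\le C,\qquad\tau\|\dot O\|\le1/L,\qquad|\lambda_i(t)-\lambda_i(t_0)|\le|\lambda_i(t_0)|/2.$$
The identities $O^\top O=\mathrm{Id}$ and $A=O\Lambda O^\top$ persist on $\mathbb D$. By (5), $\|\gamma-\gamma(t_0)\|\le L^{-3}$ there.

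Comparison with $\theta$ shows that the polynomial $\dot\gamma+\nabla p(\gamma)$ has a primitive of size at most $C\rho_0T$ on $I$. By (4) and (5), its norm is at most $\rho_0T/\tau$ on $\mathbb D$.

The substitution $\vartheta=\gamma+Ox$ turns (1) into $\dot x=-\Lambda x+N(t,x)$, where
$$N(t,x)=\dot O^\top Ox-O^\top\big[\dot\gamma+\nabla f(\gamma+Ox)-AOx\big].$$
For $t\in\mathbb D$ and $\|x\|\le\sqrt{\rho_0}$, we have $\tau\|N(t,0)\|\le C\rho_0T$ and $\tau\|\partial_xN\|\le C/L$.

**Step 3: the exact solution.** As in the theory of exponential dichotomies [17], we integrate stable modes forward and unstable modes backward. Let $t_i$ be the left endpoint of $J$ if $\lambda_i(t_0)\ge0$, and the right endpoint otherwise. Put $\bar x=O^\top(\theta-\gamma)$ and consider
$$x_i(t)=e^{-\int_{t_i}^t\lambda_i}\,\bar x_i(t_i)+\int_{t_i}^te^{-\int_s^t\lambda_i}N_i(s,x(s))\,ds,\qquad t\in\Diamond_J,\tag{9}$$
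with integration along straight segments.

Each segment makes an angle of at most $\pi/4$ with the real axis. Each $\lambda_i$ either vanishes identically or makes an angle of at most $\pi/6$ with that axis. By the choice of $t_i$, every exponential in (9) therefore has modulus at most $1$.

Consider the functions that are continuous on $\Diamond_J$, holomorphic inside and real on $J$. The right side of (9) maps the ball of radius $\sqrt{\rho_0}$ in this space to itself, and it is a $1/2$-contraction there. Its fixed point gives $\vartheta$, with the stated diameter bound.

On $J$, the function $\bar x$ satisfies (9) up to an error of at most $C\int_J\|\Delta\|$. The same contraction estimate, restricted to $J$, gives (3). ∎

### A.3 Proof of Theorem 3

Points of space-time are written $z=(t,x)\in\mathbb R^{1+d}$, and $\mathcal M(t)$ is the slice of a set $\mathcal M$ at time $t$. For a finite family $\mathcal F$ of analytic functions of locally constant sign, and a tangent vector $v$, put
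$$|v|_{\mathcal F}=\max\{|d\chi[v]|/|\chi|:\chi\in\mathcal F,\ \chi\ne0\},$$
with $\max\emptyset=0$.

**Step 1: a stratification.** We construct closed simple sets
$$\mathbb R^{1+d}=\mathcal M_d\supset\dots\supset\mathcal M_0\supset\mathbb R\times\{0\},\qquad\dim\mathcal M_i\le i+1,\qquad\mathcal M_{-1}=\emptyset,$$
and families $\mathcal F_i$ of $\mathsf P$ simple functions on $\mathcal S_i=\mathcal M_i\setminus\mathcal M_{i-1}$. We work outside a set $\Sigma$ of $\mathsf P$ times, enlarged as needed. Write $|v|_i=|v|_{\mathcal F_i}$ and $D_i(t,x)=\operatorname{dist}(x,\mathcal M_i(t))$.

We may assume that each $D_i$ is continuous. Indeed, $D_i$ is $1$-Lipschitz in $x$, so a discontinuity at $(t,x)$ forces discontinuities at $(t,x')$ for an open set of $x'$. The discontinuity set is simple and has dimension at most $d$, so this happens for only $\mathsf P$ times $t$.

The construction proceeds by descending induction on $i$. Outside $\Sigma$ and a closed subset of dimension at most $i$, the set $\mathcal M_i$ is a possibly empty analytic manifold $Z$ of dimension $i+1$, on which $t$ is a submersion. For $z=(t,x)\in Z$, let $\Pi(z)$ be the orthogonal projector onto the normal space of $\mathcal M_i(t)$ at $x$. Let $\nu(z)$ be the unique normal vector such that $(1,\nu)$ is tangent to $Z$. Define
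$$U(z,w)=f(x+\Pi w)+\langle\nu,w\rangle,\qquad w\in\mathbb R^d.$$
Lemma 3 gives simple functions $H_l(z)$ such that the energies $E_l=U-H_l$ satisfy
$$\min_l|E_l|\le\mathsf P\,\|w\|\,\|\partial_wU\|.\tag{10}$$
Remove a lower-dimensional set from $Z$ so that all $H_l$ are analytic.

For $j>i$, consider the manifold of triples $(t,y,x')$ such that $(t,x')\in\mathcal S_j$ and $y-x'$ is normal to $\mathcal M_j(t)$ at $x'$. Let $\mathcal W_j$ be its open subset on which the projection to $(t,y)$ is a local diffeomorphism.

Let $\mathcal F_i$ contain $\psi(x)$ and the entries of $x$, $\nu$ and $\Pi$. Add the families that Lemma 2 gives for the following functions of $(z,w)$:

- (i) the energies $E_l$;
- (ii) the distances $D_j(t,x+w)$ for $j\ge i$, on a generic part of $Z\times\mathbb R^d$ where they are analytic;
- (iii) for $j>i$, the entries of $x+w-x'$ and the functions $\chi(t,x')$ with $\chi\in\mathcal F_j$, on the manifold $\{(z,w,x'):(t,x+w,x')\in\mathcal W_j\}$.

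At each point of $Z$, choose $i$ coordinates of $\mathbb R^d$ that give a largest minor of a basis of the tangent space to the slice. They are local coordinates on the slice. By Cramer's rule, their coordinate vector fields $X_1,\dots,X_i$ have norm at most $\sqrt d$.

Now take $\mathcal M_{i-1}$ to contain all the exceptional sets so far. Enlarge it so that on $\mathcal S_i$ every $\chi\in\mathcal F_i$ is analytic, and the choice of coordinates and the signs of $\chi$ and $X_l^2\log|\chi|$ are locally constant. If $i\ge1$, add $\mathbb R\times\{0\}$. If $i=0$, the exceptional set is finite, and we put its times into $\Sigma$ instead. This completes the construction.

For $i\ge1$, a point $(t,x)\in\mathcal S_i$ and a vector $u$ tangent to the slice, we claim that
$$|(0,u)|_i\le\mathsf P\,\|u\|/D_{i-1}(t,x).\tag{11}$$
It suffices to take $u=X_l$. The integral curve of $X_l$ through $x$ exists for a time $D_{i-1}/\sqrt d$ in both directions. It is simple, because it is a continuous branch of a simple set with finite fibers. Along it, $X_l\log|\chi|$ is monotone. So on one of the two halves, its absolute value is everywhere at least the value at $x$. The measure bound in Lemma 1 now gives (11).

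**Step 2: motion relative to a stratum.** An *$i$-track* on a compact interval $J$ is a Lipschitz curve $z(t)=(t,x(t))\in\mathcal S_i$ such that $w=\theta-x$ is normal to the slice and
$$\|w\|\le\mathsf P,\qquad|J|\int_J|\dot z|_i^2\le\mathsf P.$$
Along a track, $\Pi w=w$, $\Pi\dot x=\nu$ and $\partial_wU=\Pi\nabla f(\theta)+\nu$. Differentiating the first identity gives
$$\dot w=-\partial_wU+\dot\Pi w+\Pi\Delta.$$
Put $q=\|\partial_wU\|$, $r=(\|w\|^2+\delta^2)^{1/2}$ and $a=C|\dot z|_i+1/|J|$. We have $\|\dot\Pi\|\le C|\dot z|_i$ and $\|\Delta\|\le r/|J|$. Lemma 2, applied to (i), yields
$$\|\dot w\|\le q+ar,\qquad\dot E_l\le-q^2+a(|E_l|+rq).\tag{12}$$

At some time in $J$ we have $\|\nu\|\le\|\dot x\|\le|\dot z|_i\|x\|\le\mathsf P/|J|$. The entries of $\nu$ change by a factor of at most $\exp\int_J|\dot z|_i\le2^{\mathsf P}$. Hence $q\le L+\|\nu\|\le2^{\mathsf P}/|J|$ on $J$.

By (10) and (12), Lemma 4 applies. Divide its intervals further into equal parts. For any prescribed $\kappa=1/\mathsf P$, this splits $J$ into $\mathsf P$ intervals $J'$ with
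$$|J'|\int_{J'}h^2\le\kappa^2,\qquad h:=|\dot z|_i+\|\dot w\|/r.\tag{13}$$
In particular $\int_{J'}h\le\kappa$. Property (13) passes to subintervals.

**Step 3: ascending through the strata.** Say that $J$ has *level $i$* if it carries at most $\mathsf P$ $i$-tracks and, at every $t\in J$, one of them satisfies $\|w(t)\|=D_i(t,\theta(t))$. Say that $J$ is *finished* if it carries a curve $\tilde\theta$ as in the theorem. We show that an interval of level $i$ splits into $\mathsf P$ intervals, each of which is finished or has a higher level.

Choose $\kappa_0=1/\mathsf P$ sufficiently small compared with the reciprocal of the factor in (11), and put $\kappa=\kappa_0^{d+2}$. Apply Step 2 to all the tracks and take the common refinement. Let $J'$ be a resulting interval, with left endpoint $t_0$. Use the track that realizes $D_i$ at $t_0$, and abbreviate $D_j(t)=D_j(t,\theta(t))$.

By (13), both $r$ and $\psi(x)$ vary by a factor of at most $2$ on $J'$. If $D_i(t_0)\le\delta$, then $J'$ is finished with $\tilde\theta=x$. This always happens when $i=d$.

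Otherwise $r\le3D_i(t_0)$ on $J'$. Since $D_d=0$, there is a least $j>i$ with $D_j(t_0)\le\kappa_0D_{j-1}(t_0)$. Put $D=D_{j-1}(t_0)$, so that $\kappa_0^dD_i(t_0)\le D\le D_i(t_0)$. Our choice of $\kappa$ gives
$$C\int_{J'}hr\le\kappa_0D.\tag{14}$$

For $l\ge i$, Lemma 2 applied to (ii) gives
$$|\dot D_l|\le C|\dot z|_i(D_l+\|w\|)+\|\dot w\|\le Chr.$$
This remains valid where the distance function is not analytic. The function is continuous and semialgebraic, and the bound on its differential is continuous on $\mathcal S_i\times\mathbb R^d$. Integrating along generic segments in a chart therefore extends the bound to all Dini derivatives. By (14),
$$D_j\le2\kappa_0D,\qquad D_{j-1}\ge(1-\kappa_0)D\qquad\text{on }J'.$$

Let $t\in J'$, and let $x'\in\mathcal M_j(t)$ be such that $w'=\theta(t)-x'$ has norm at most $3\kappa_0D$. Then $x'$ is at distance at least $D/2$ from $\mathcal M_{j-1}(t)$, so $(t,x')\in\mathcal S_j$. Suppose also that $w'$ is normal. At fixed $t$, a variation of $y=x'+w'$ through normal pairs has tangential part
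$$dx'+(\mathrm{Id}-\Pi)\,d\Pi[dx']\,w',$$
where $\Pi$ now refers to $\mathcal S_j$. By (11), the second term has norm at most $\|dx'\|/2$. Hence $(t,\theta(t),x')\in\mathcal W_j$ and $\|\partial_yx'\|\le2$. Since $\mathcal M_j$ is closed, all such triples form a compact subset of $\mathcal W_j$.

At any time of $J'$, take a point of the slice of $\mathcal M_j$ nearest to $\theta$. It gives such a triple, with $\|w'\|\le2\kappa_0D$. Continue it in both time directions by lifting the path $(t,\theta(t))$ to $\mathcal W_j$. As long as $\|w'\|\le3\kappa_0D$, Lemma 2 applied to (iii), together with (11), gives
$$\|\dot w'\|\le Chr,\qquad\Big|\frac d{dt}\chi(t,x')\Big|\le\mathsf P\,h\Big(1+\frac rD\Big)|\chi|\le\mathsf P\,h|\chi|\qquad(\chi\in\mathcal F_j).$$
By the first bound and (14), the lift stays in the compact set above, so it exists on all of $J'$. By the second bound and (13), it is a $j$-track.

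Distinct lifts differ at $t_0$. The fiber of $\mathcal W_j$ over $(t_0,\theta(t_0))$ is discrete and simple, so there are at most $\mathsf P$ lifts. Thus $J'$ has level $j$.

**Step 4: starting the ascent.** After enlarging $\Sigma$, the set $\mathcal M_0$ consists of $\mathsf P$ analytic graphs over each component of $\mathbb R\setminus\Sigma$. By Lemma 1, we may also assume that $|\dot z|_0\le\mathsf P/\operatorname{dist}(t,\Sigma)$ on each graph.

The times within $\delta$ of $\Sigma$ split into $\mathsf P$ intervals of length at most $2\delta$. These are finished, with $\tilde\theta$ constant. Since $\log_2(T/\delta)\le2L$, a geometric subdivision splits the remaining times into $\mathsf P$ intervals with $|J|\sup_J|\dot z|_0\le1/2$ on every graph.

On such an interval, a graph that is nearest to $\theta$ at some time has $\|x\|\le2L$ at that time. It therefore has $\|x\|\le4L$ throughout, and it is a $0$-track. So these intervals have level $0$. After at most $d+1$ rounds of Step 3, there are $\mathsf P$ intervals and all of them are finished. ∎

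### A.4 Proof of Theorem 4

The cost follows from Theorem 1. The computed curve stays in $\theta^0+\mathcal Q_{2r_0}$, so all the local estimates below apply.

Both parts use Łojasiewicz's length argument. Let $V$ be a bounded $C^1$ function, and let $v_0>0$ and $b\in(0,1)$. Suppose that along the curve
$$V\ge v_0\quad\Longrightarrow\quad\|\nabla V\|\ge cV^{1-b}\ \text{ and }\ \|\dot\theta+\nabla V\|\le\tfrac12\|\nabla V\|.\tag{15}$$
While $V\ge v_0$, we then have $\dot V\le-\frac12\|\nabla V\|^2\le-cV^2$ and $\|\dot\theta\|\le-C\frac d{dt}V^b$. If $V(\theta^0)>v_0$, the level $v_0$ is thus reached within time $C/v_0$ and distance $CV(\theta^0)^b$. Once $V\le v_0$, this inequality persists. Hence $V(\hat\theta)\le v_0$, provided $T\ge C/v_0$ and $V(\theta^0)$ is small.

**(a)** The same length estimate applies to the exact population flow, which converges to $\theta^*$. It gives $\|\theta-\theta^*\|\le CK^{1/(\alpha+2)}$. Take
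$$V=K,\qquad b=\frac1{\alpha+2},\qquad v_0=(C_1\varepsilon)^{(\alpha+2)/(\alpha+1-\gamma)}.$$
We have $\|\dot\theta+\nabla K\|\le C\varepsilon K^{\gamma/(\alpha+2)}+\xi$, and $\xi=1/T=o(v_0)$. So (15) holds for large $C_1$, and the claim follows.

**(b)** We may assume $K\not\equiv0$. We use Hironaka's resolution theorem [15, Chapter 2]: there is a proper analytic map $\pi$ from a manifold onto a neighborhood of $\theta^*$ such that, in suitable coordinates centered at each point of $\pi^{-1}(\theta^*)$, one has $K\circ\pi=M^2$ for a monomial $M=\prod_ix_i^{a_i}$. The images of finitely many relatively compact charts of this kind cover a neighborhood of $\theta^*$.

Since $\|\mu\circ\pi\|\le C|M|$, the monomial $M$ divides $\mu\circ\pi$. For $V=f_n-f_n(\theta^*)$, it follows that
$$x_i\,\partial_i(V\circ\pi)=2a_iM^2+O(\varepsilon|M|).$$
Among the indices with $a_i\ge1$, choose one with smallest $|x_i|$. Then $|x_i|\le|M|^{1/\sum_la_l}$. Consequently $\|\nabla V\|\ge cK^{1-b}$ for some fixed $b>0$, whenever $K/\varepsilon^2$ is sufficiently large.Finally, $|V-K|\le C\varepsilon\sqrt K$. So (15) holds with $v_0=C_1\varepsilon^2$ and $C_1$ large, and $V(\hat\theta)\le v_0$ implies $K(\hat\theta)\le C\varepsilon^2$. ∎

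## B Auxiliary Results

Lemma 1 is a classical estimate for algebraic functions. Lemma 2 is a directional form of the estimates behind $w_f$-stratifications [18]. Lemma 3 is a uniform Bochnak–Łojasiewicz inequality, proved by Kurdyka's method of selecting a curve of small gradients [19]. We include proofs because we need polynomial dependence on the degree.

**Lemma 1.** *For a simple function $\chi:\mathbb R\to\mathbb R$, there is a nonempty set $\Sigma$ of $\mathsf P$ points with the following property. If $t_0\in\mathbb R$ and $\varrho=\operatorname{dist}(t_0,\Sigma)>0$, then $\chi$ extends holomorphically to $|t-t_0|\le\varrho/4$, with $|\chi'|\le\mathsf P|\chi|/\varrho$ there. In particular, $\{t\in\mathbb R:|\chi'|>\sigma|\chi|\}$ has measure at most $\mathsf P/\sigma$.*

*Proof.* The function satisfies a nonzero square-free polynomial equation $\sum_ja_j(t)\chi^j=0$ of degree $m\le\mathsf P$. Let $\Sigma$ contain $0$, the discontinuities of $\chi$, and the real parts of the roots of the discriminant and of the nonzero $a_j$. Then $\chi$ extends holomorphically to $|t-t_0|<\varrho$.

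On the disc of radius $\varrho/2$, each $\log|a_j|$ is within $m$ of its value at $t_0$. Where $\chi\neq0$, the two largest terms of the equation agree in modulus up to a factor $m$. So $\log|\chi|$ lies within $3m$ of one of at most $m^2$ fixed numbers. By connectedness, either $\chi\equiv0$, or $\log|\chi|$ is harmonic with oscillation at most $6m^3$. The interior gradient estimate for harmonic functions gives the derivative bound.

The set in the last assertion lies within distance $\mathsf P/\sigma$ of $\Sigma$. ∎

**Lemma 2.** *Let $Z$ and $W$ be simple analytic manifolds, let $(z,w):W\to Z\times\mathbb R^d$ be a simple analytic local diffeomorphism, and let $g:W\to\mathbb R$ be simple and analytic. There is a family $\mathcal F$ of at most $C$ simple functions on $Z$ such that, for generic $z$, at every point of $W$ over $z$,*
$$|\partial_zg[v]|\le C|v|_{\mathcal F}\big(|g|+\|w\|\|\partial_wg\|\big)\qquad\text{for all }v\in T_zZ.\tag{16}$$

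*Proof.* Let $s$ be a simple section of $W\to Z$ over an open set. Let $\mathcal F_s$ consist of $g\circ s$ and the entries of $w\circ s$. Generically, the chain rule gives
$$\partial_zg=d(g\circ s)-\partial_wg\cdot d(w\circ s).$$
This proves (16) at the point $s(z)$, with the family $\mathcal F_s$.

Write $G=|g|+\|w\|\|\partial_wg\|$. Consider the simple set of those $z$ over which, for every $\sigma$, some point has $\|\partial_zg\|>\sigma G$. We claim that it has empty interior. Otherwise, fix a closed cube in a semialgebraic chart inside it, and for each $\sigma$ select a section $s$ of such points. The complexity of $s$ is bounded independently of $\sigma$. At almost every point of the cube, some $\chi\in\mathcal F_s$ then has a partial derivative larger than a fixed multiple of $\sigma|\chi|$. By Lemma 1 and Fubini's theorem, such points have measure $O(1/\sigma)$. This is a contradiction for large $\sigma$.

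So, for generic $z$, the covectors $\partial_zg/G$ over $z$ form a bounded set, and $\partial_zg=0$ wherever $G=0$. Select from this set a basis of its span whose Gram determinant is at least half the supremum. By Cramer's rule, every member of the set is a combination of this basis with coefficients of modulus at most $\sqrt2$. The basis comes from at most $\dim Z$ simple sections. Take $\mathcal F$ to be the union of their families $\mathcal F_s$, extended by zero. ∎

**Lemma 3.** *Let $U(z,w)$ be simple, and polynomial in $w\in\mathbb R^d$. There are $\mathsf P$ simple functions $H_l(z)$ such that $\min_l|U-H_l|\le\mathsf P\|w\|\|\partial_wU\|$ everywhere.*

*Proof.* Fix $z$. For $v$ in the range of $U(z,\cdot)$, let
$$\mu(v)=\inf\{\|w\|\|\partial_wU\|:U(z,w)=v\}.$$
On the set $\{\mu<\sigma\}$, select a simple curve $w(v)$ with $U=v$ and $\|w\|\|\partial_wU\|<\sigma$. Almost everywhere $1=\langle\partial_wU,w'\rangle$, so $\|w'\|>\|w\|/\sigma$. By Lemma 1, the set $\{\mu<\sigma\}$ has measure at most $\mathsf P\sigma$.

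A cylindrical decomposition gives simple functions $H_l(z)$ that cut the line into intervals, on each of which $\mu$ is undefined or monotone. Given $v$ in such an interval, move from $v$ to the end of the interval in a direction in which $\mu$ does not increase. This segment lies in $\{\mu\le\mu(v)\}$, so its length is at most $\mathsf P\mu(v)$. In particular, it ends at some $H_l(z)$. ∎

**Lemma 4.** *Let $\delta\ge2^{-L}$. Let $w:J\to\mathbb R^d$ and at most $\mathsf P$ real functions $E_l$ be Lipschitz, with $r=(\|w\|^2+\delta^2)^{1/2}\le\mathsf P$. Let $q$ be continuous with $0\le q\le2^{\mathsf P}/|J|$, and let $a\ge1/|J|$ satisfy $|J|\int_Ja^2\le\mathsf P$. Assume (12) and $\min_l|E_l|\le\mathsf Prq$. Then $J$ splits into $\mathsf P$ intervals $J'$ with*
$$|J'|\int_{J'}\big(a+\|\dot w\|/r\big)^2\le\mathsf P.$$

*Proof.* Put $\omega=12\int_Ja^2$, so that $12\le\omega|J|\le\mathsf P$. Split $J$ into $\mathsf P$ intervals of length at most $1/(12\omega)$, and work on one of them, starting at $t_0$. On it $\int a\le1$. Define
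$$b(t)=6\int_{t_0}^t(a^2+\omega^2)\in[0,\omega],\qquad G_l=E_l-br^2.$$
From (12) and $|E_l|\le|G_l|+\omega r^2$, we get
$$\begin{aligned}\dot G_l&\le-q^2+a|G_l|+(a+2\omega)rq+3a\omega r^2-6(a^2+\omega^2)r^2\\&\le-\tfrac12(q^2+\omega^2r^2)+a|G_l|.\end{aligned}\tag{17}$$
With $\sigma=\omega\delta^2$, we also have
$$\min_l|G_l|+\sigma\le\mathsf P\,r(q+\omega r).\tag{18}$$

Let $B$ be ten times the maximum of the left side of (18), so that $B/\sigma\le2^{\mathsf P}$. Truncate $G_l$ to $[-B,B]$, obtaining $\bar G_l$, and put $\Phi_l=\operatorname{arsinh}(\bar G_l/\sigma)$. Then $|\Phi_l|\le\mathsf P$, and $\dot\Phi_l\le a$ by (17). So each $\Phi_l$ has total variation at most $\mathsf P$.

For an index that attains the minimum in (18), the truncation is inactive, and (17) gives the stronger bound $\dot\Phi_l\le a-q/(\mathsf Pr)$. Summing over $l$ and integrating, we find $\int q/r\le\mathsf P$.

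We can therefore split further into $\mathsf P$ intervals $J'$ on which every $\Phi_l$ varies by at most $1$ and $\int_{J'}(a+q/r)\le1$. On such an interval, $r$ varies by a factor of at most $e$. At some time in $J'$ we have $q\le r/|J'|$. Since $\omega\le1/|J'|$, inequality (18) gives an index $l$ with
$$|G_l|+\sigma\le\min\{\mathsf Pr^2/|J'|,\ B/10\}$$
at that time.

The quantity $(\bar G_l^2+\sigma^2)^{1/2}=\sigma\cosh\Phi_l$ varies by a factor of at most $e$ on $J'$. So this $G_l$ is never truncated on $J'$, and $|G_l|\le\mathsf Pr^2/|J'|$ throughout. Integrating (17) gives $|J'|\int_{J'}q^2/r^2\le\mathsf P$. The first inequality in (12) completes the proof. ∎
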